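# Speed Limits for Safety Control of Uncertain Integrator Cascades in Narrow Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasible-set reshaping yields safety controllers whose Lipschitz constants stay bounded as obstacles close in, but these controllers slow down in narrow passages. This paper determines how much of the slowdown is unavoidable. The plant is a cascade of $m$ vector integrators that starts at rest and has time-varying coefficient errors of norm at most $\delta\in(0,1)$. The controller is any causal Lipschitz map with limited bandwidth, limited input, or both.

In every connected open free space, the least safe travel time is comparable to a clearance-weighted distance. The comparison holds up to factors that depend only on $m$ and $\delta$, and an additive term in which the geometry enters only through the two end clearances. Between two rounded obstacles with gap $2\varepsilon$, the time has order $\varepsilon^{-1/2}$ under a bandwidth limit, and order $\varepsilon^{1/m-1/2}$ under an input limit alone when $m\ge3$. These two lower bounds need only a smooth time-invariant error in the first stage. For $m=1$ and static $L$-Lipschitz laws satisfying the robust barrier condition, the best passage time of the error-free plant is asymptotic to $\sqrt2\pi\delta/(L\sqrt\varepsilon)$, against $\frac{3}{2L}\ln\frac1\varepsilon$ when $\delta=0$.

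## I. Introduction

A vehicle that avoids every obstacle is useful only if it also reaches its destination in reasonable time. Control barrier functions address avoidance by correcting a nominal input through a quadratic program (QP) [2]. With several constraints, the resulting law may have a very large Lipschitz constant, or none. Feasible-set reshaping [3] removes this defect, and Wu, Liu and Jiang [1] develop it into a recursive design for cascades with uncertain control coefficients.

Their examples also show a cost. For two discs separated by a gap $2\varepsilon$, the unmodified QP has Lipschitz constant at least $(1-\varepsilon)/\varepsilon$ [1, Example 1]. The reshaped law avoids this growth. However, its speed at a small distance $s$ from the throat has order $\varepsilon+s^2$ [1, Example 2], so the passage takes time of order $\varepsilon^{-1/2}$. This raises the question of whether another reshaping, or an entirely different controller, could be faster.

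Related work mostly gives sufficient conditions. Tracking error bounds [4] and dynamic tubes [5] certify particular plans, and [5] exploits the dependence of the uncertainty on the state. Kinodynamic planning postulates a safety margin that is affine in the speed [6]. Clearance-weighted length serves as a measure of path quality in [7], [8]. It also appears in the empirical steering law for human movement [9], and in geometric function theory [10], [11]. Limits on speed have been derived for reaching a target with a limited data rate [12] and for flight through random obstacle fields [13]. We know of no result that identifies the least robustly safe travel time in an arbitrary free space.

This paper gives such a result for integrator cascades with the multiplicative errors of [1]. The mechanism is that a coefficient error converts forward motion into displacement in any direction, while a controller with limited resources needs time to respond. The contents are as follows.

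- Section III proves a speed limit for every safe controller in the class considered. Its constants are independent of the order, the dimension and the obstacles.
- Section IV gives a nested tracking law with matching resource requirements.
- Section V characterizes the least travel time. Under an input limit alone, it also characterizes the safely executable plans up to a slowdown that is uniform in $\delta\le1/2$.
- Section VI treats the two-obstacle passage. The exponent $-1/2$ of [1] cannot be improved at bounded bandwidth for any $\delta>0$. For $m=1$ and $\delta=0$, the optimal time is logarithmic.

The lower bounds for general free spaces use time-varying errors, whereas the cascade model of [1] is time-invariant. The lower bounds of Section VI hold within that model. The Appendix transfers the general speed limit to it when the dimension is at least three, $m\ge2$, and some drift is allowed.

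## Notations and Preliminaries

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\|x\|_t=\sup_{0\le s\le t}|x(s)|$, and $a_+=\max\{a,0\}$. The map $\operatorname{sat}_U$ is the projection onto the ball of radius $U$ about the origin. It is 1-Lipschitz, and it is the identity when $U=\infty$. We write $a\asymp b$ when $a/b$ lies between two positive constants, and $a\sim b$ when $a/b\to1$.

## II. Problem Formulation

### A. Plant and Controllers

Consider the cascade

$$
\dot x_i=(I+\Delta_i(t))\,x_{i+1},\qquad i=1,\dots,m,\qquad x_{m+1}=u, \tag{1}
$$

where $x_i\in\mathbb R^n$. The errors $\Delta_i$ are measurable and satisfy $|\Delta_i(t)|\le\delta$. Except in Theorem 5, we assume $0<\delta<1$. The plant starts at rest at $p$, meaning $x_1(0)=p$ and $x_2(0)=\dots=x_m(0)=0$.

A *controller* assigns a measurable, locally bounded input $u$ to each continuous path $z=(x_1,\dots,x_m)$. It belongs to $\mathcal C(\lambda,U)$ if, for all paths $z,z'$ and all $t\ge0$,

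$$
|u(t)|\le U,\qquad |u(t)-u'(t)|\le\max_{1\le i\le m}\lambda^{m+1-i}\|x_i-x_i'\|_t . \tag{2}
$$

We call $\lambda>0$ the *bandwidth* and $U>0$ the *input limit*. Either one, but not both, may be infinite. Here $\mathcal C(\infty,U)$ is the union of $\mathcal C(\lambda,U)$ over finite $\lambda$.

Feedforward, memory and full knowledge of the obstacles are allowed. By Picard iteration and Gronwall's inequality, the closed loop has a unique global solution that depends continuously on the errors. The *nominal trajectory* $\bar z$ is the solution with all errors zero.

**Remark 1.** The nested law of [1] is $u=\rho_m(x_m-\rho_{m-1}(\cdots\rho_2(x_2-\rho_1(x_1))\cdots))$. If every $\rho_i$ is $K$-Lipschitz, then $|u-u'|\le\sum_iK^{m+1-i}|x_i-x_i'|$. The law therefore belongs to $\mathcal C(2K,\infty)$.

### B. Safe Travel Time

The free space $\Omega\subsetneq\mathbb R^n$ is open and connected, and $p,q\in\Omega$. The *clearance* is $d(x)=\operatorname{dist}(x,\mathbb R^n\setminus\Omega)$.

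A controller is *safe* if $x_1(t)\in\Omega$ for all $t\ge0$ and all admissible errors. It is *safe against fields* if this holds whenever $\Delta_2=\dots=\Delta_m=0$ and $\Delta_1=\delta_1(x_1)$, where $\delta_1$ is smooth and compactly supported with $|\delta_1|\le\delta$. The second requirement is weaker, and the plants it involves satisfy [1, Assumption 1].

Let $T^*(p,q)$ be the infimum of the times $T$ for which some safe controller in $\mathcal C(\lambda,U)$ ensures

$$
|x_1(t)-q|\le d(q)/2\quad\text{for all } t\ge T\text{ and all admissible errors.} \tag{3}
$$

We call the ball in (3) the *target*. For $r>0$, define

$$
\tau(r)=\max\Big\{\frac1\lambda,\Big(\frac rU\Big)^{1/m}\Big\},\qquad \omega(r)=\frac{\tau(r)}r .
$$

The function $\tau$ is nondecreasing and $\omega$ is nonincreasing. One may think of $\tau(r)$ as the time needed to correct a position error of size $r$. The distance to be compared with $T^*$ is

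$$
\ell(p,q)=\inf_{\Gamma}\int_\Gamma\omega(d(x))\,|dx|,
$$

where $\Gamma$ ranges over the rectifiable paths in $\Omega$ from $p$ to $q$.

## III. Analysis Ingredient: A Speed Limit for Safe Controllers

This section shows that robust safety restricts the motion even when no error actually occurs.

### A. The Speed Limit

**Theorem 1.** Consider a controller in $\mathcal C(\lambda,U)$ and a time $t\ge0$. Put $r=d(\bar x_1(t))$ and $t_0=(t-\tau(r)/6)_+$.

1) If the controller is safe, then
$$
\int_{t_0}^t|\dot{\bar x}_1(s)|\,ds\le\frac{2r}\delta. \tag{4}
$$

2) If it is safe against fields, then
$$
\operatorname{dist}\big(\bar x_1(t),\,\bar x_1([0,t_0])\big)\le\frac{3r}\delta. \tag{5}
$$

**Remark 2.** Unlike a braking-distance condition, (4) also restricts motion parallel to a wall. The nearest obstacle may be a single point. Property 2) limits how fast the plant can enter territory it has not yet visited.

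### B. Proof of Theorem 1

In both cases we assume that the conclusion fails and construct an error $\Delta_1$ that causes a collision. The other errors are zero.

*1) A family of errors.* We construct errors indexed by $\xi\in\mathbb R^n$, $|\xi|\le2r$. Their trajectories $z^\xi$ depend continuously on $\xi$, agree with $\bar z$ on $[0,t_0]$, and satisfy

$$
x_1^\xi(s)-\bar x_1(s)=\theta^\xi(s)\,\xi+E^\xi(s),\qquad 0\le\theta^\xi\le1,\qquad |E^\xi(s)|\le2\int_{t_0}^s|x_2^\xi-\bar x_2| \tag{6}
$$

for $s\in[t_0,t]$.

Suppose that (4) fails, so that $\Lambda:=\int_{t_0}^t|\bar x_2|>2r/\delta$. Put $\nu=\bar x_2/(\Lambda|\bar x_2|)$ at the points of $(t_0,t)$ where $\bar x_2\ne0$, and $\nu=0$ elsewhere. Then

$$
|\nu|\le\frac\delta{2r},\qquad\nu^T\bar x_2\ge0,\qquad\int_{t_0}^t\nu^T\bar x_2=1. \tag{7}
$$

The error $\Delta_1=\xi\nu^T$ is admissible, and

$$
\dot x_1^\xi-\dot{\bar x}_1=\xi\,\nu^T\bar x_2+(I+\Delta_1)(x_2^\xi-\bar x_2).
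$$

This gives (6) with $\theta^\xi(s)=\int_{t_0}^s\nu^T\bar x_2$. In particular $\theta^\xi(t)=1$.

Suppose instead that (5) fails. The distance in (5) then exceeds $r+2r/\delta$. Hence there is a smooth, compactly supported $\psi:\mathbb R^n\to[0,1]$ that equals $1$ on the closed ball of radius $r$ about $\bar x_1(t)$, vanishes near $\bar x_1([0,t_0])$, and satisfies $|\nabla\psi|\le\delta/(2r)$.

Since $\delta<1$, the map $F_\xi(y)=y+\psi(y)\xi$ is a diffeomorphism of $\mathbb R^n$. The field

$$
\delta_1=(DF_\xi-I)\circ F_\xi^{-1}
$$

is smooth, compactly supported and bounded by $\delta$. It vanishes near $\bar x_1([0,t_0])$. Under this field, $y=F_\xi^{-1}(x_1^\xi)$ satisfies $\dot y=x_2^\xi$. This gives (6) with $E^\xi=y-\bar x_1$ and $\theta^\xi=\psi(y)$. Here $\theta^\xi(t)=1$ whenever $|E^\xi(t)|\le r$.

*2) The response of the controller is small.* Let $h=\tau(r)/6$ and $M=\sup_{[t_0,t]}|u^\xi-\bar u|$. Repeated integration gives, on $[t_0,t]$,

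$$
|x_i^\xi-\bar x_i|\le Mh^{m+1-i}\quad(2\le i\le m+1),\qquad |E^\xi|\le2Mh^m .
$$

We show that $2Mh^m\le r$ by considering two cases.

- If $\tau(r)=(r/U)^{1/m}$, then $M\le2U$ gives $2Mh^m\le4r/6^m\le r$.
- If $\tau(r)=1/\lambda$, then $\lambda h=1/6$. By (2) and (6),
$$
M\le\max\{\lambda^m(2r+2Mh^m),\ M/6\}.
$$
Thus $Mh^m\le(2r+2Mh^m)/6$, which is the claim.

Consequently $|E^\xi(t)|\le r$, and in both constructions

$$
x_1^\xi(t)=\bar x_1(t)+\xi+E^\xi(t).
$$

*3) A collision.* Choose $o\notin\Omega$ with $|o-\bar x_1(t)|=r$. The continuous map $\xi\mapsto o-\bar x_1(t)-E^\xi(t)$ sends the ball $|\xi|\le2r$ into itself. By Brouwer's theorem it has a fixed point $\xi$. For that error, $x_1^\xi(t)=o$, which contradicts safety. ∎

## IV. Design Ingredient: Nested Tracking in a Tube of Varying Radius

This section gives the controller used for the upper bounds. It adapts nested error feedback [1], [14] and the standard rescaling by a time-varying gain [15]. What matters here is how its bandwidth and input depend on the tube radius.

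### A. Controller Design

Put $k_0=B_0=0$ and, for $i=1,\dots,m$,

$$
B_i=3+m(1+k_{i-1})+k_{i-1}(2k_{i-1}+B_{i-1}),\qquad k_i=\frac{B_i}{1-\delta}.
$$

The $k_i$ increase with $i$. The constant $\kappa=2k_m$ depends only on $m$ and $\delta$, and it is nondecreasing in $\delta$. We do not try to minimize it.

Let $\gamma_1,\dots,\gamma_m$ be locally Lipschitz reference signals with $\gamma_i(0)=x_i(0)$. Let $\gamma_{m+1}$ be measurable and locally bounded, with $|\gamma_{m+1}|\le U/2$. Let $r(t)$ be a locally Lipschitz radius with $\inf r>0$, and put $\mu=1/(\kappa\tau(r))$. The control law is

$$
\begin{aligned}
\tilde x_1&=x_1-\gamma_1,\\
\tilde x_{i+1}&=x_{i+1}-\gamma_{i+1}+k_i\mu\,\tilde x_i,\qquad i=1,\dots,m-1,\\
u&=\operatorname{sat}_U(\gamma_{m+1}-k_m\mu\,\tilde x_m).
\end{aligned} \tag{8}
$$

**Theorem 2.** Suppose that, almost everywhere,

$$
|\dot r|\le\mu r,\qquad|\dot\gamma_i-\gamma_{i+1}|+\delta|\gamma_{i+1}|\le\mu^ir,\quad i=1,\dots,m. \tag{9}
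$$

Then (8) belongs to $\mathcal C(\lambda,U)$, and $|x_1(t)-\gamma_1(t)|\le r(t)$ for all $t\ge0$ and all admissible errors.

### B. Proof of Theorem 2

Before saturation, the coefficient of $x_i$ in $u$ is $-k_i\cdots k_m\mu^{m+1-i}$. Each factor $k_j\mu$ is at most $1/(2\tau(r))$. Thus (2) holds with the finite bandwidth $1/\tau(\inf r)\le\lambda$.

Now omit the saturation, and define

$$
y_i=\frac{x_i-\gamma_i}{r\mu^{i-1}}\quad(1\le i\le m+1),\qquad e_i=\frac{\tilde x_i}{r\mu^{i-1}}\quad(1\le i\le m),
$$

with $e_0=e_{m+1}=0$. Then $y_i=e_i-k_{i-1}e_{i-1}$. Let a prime denote $\mu^{-1}d/dt$. Since $|\dot\mu|/\mu\le|\dot r|/r\le\mu$, condition (9) gives

$$
y_i'=(I+\Delta_i)y_{i+1}+\beta_i+a_iy_i,\qquad|\beta_i|\le1,\quad|a_i|\le m .
$$

It follows that $e_i'=-k_i(I+\Delta_i)e_i+R_i$, where

$$
R_i=(I+\Delta_i)e_{i+1}+\beta_i+a_iy_i+k_{i-1}e_{i-1}' .
$$

Put $N=\max\{1,|e_1|,\dots,|e_m|\}$. Induction on $i$ yields $|R_i|\le B_iN$ and $|e_i'|\le(2k_i+B_i)N$. At almost every time with $N>1$, an index with $|e_i|=N$ satisfies

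$$
N'=|e_i|'\le-(1-\delta)k_iN+B_iN=0 .
$$

Since $N(0)=1$, we obtain $N\equiv1$, and so $|x_1-\gamma_1|\le r$. Moreover,

$$
|u-\gamma_{m+1}|\le k_mr\mu^m\le\frac{r}{2\tau(r)^m}\le\frac U2 .
$$

The saturation is therefore inactive, and the same trajectory solves the saturated loop. ∎

## V. Safe Travel Time in an Arbitrary Free Space

The two ingredients are now combined. No smoothness, convexity or disjointness of the obstacles is assumed.

### A. Main Results

**Theorem 3.** For all $p,q\in\Omega$,

$$
\frac{\delta\,\ell(p,q)-5\,\Theta(p,q)}{30\ln(5/\delta)}\ \le\ T^*(p,q)\ \le\ 2\kappa\,\ell(p,q), \tag{10}
$$

where $\Theta(p,q)=\int_{\delta d(p)/5}^{2d(q)}\omega(r)\,dr$ is a signed integral. If $\lambda=\infty$ and $|p-q|\ge d(q)$, then also

$$
T^*(p,q)\ge\frac{\delta}{65\ln(5/\delta)}\,\ell(p,q). \tag{11}
$$

**Remark 3.** For $U=\infty$, the quantity $\lambda\ell=\inf\int|dx|/d(x)$ is the quasihyperbolic distance [10], and $\lambda\Theta=\ln\frac{10\,d(q)}{\delta\,d(p)}$. This is the path cost of [8] and has the form of the steering law [9]. Theorem 3 derives it from the dynamics.

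The term $\Theta$ cannot be dropped in this case. For $m=1$ and $\delta<1/2$, an open-loop input moves the plant directly away from a flat wall, safely and into the target, in arbitrarily short time.

**Remark 4.** For $\lambda=\infty$, the quantity $U^{1/m}\ell=\inf\int d(x)^{1/m-1}|dx|$ is the subhyperbolic distance used in [11] to characterize extension domains for Hölder functions of exponent $1/m$.

The ratio between the bounds in (10) grows as $\delta\to0$. Under an input limit alone, the next theorem describes the effect of the uncertainty without this loss.

A *plan* is a curve $\gamma:[0,\infty)\to\Omega$ that starts at rest at $p$, has a $U$-Lipschitz derivative $\gamma^{(m-1)}$, and satisfies $\inf_td(\gamma(t))>0$. It is *executable* if $\gamma=\bar x_1$ for some safe controller in $\mathcal C(\infty,U)$. It is *cleared* if

$$
\delta\,|\gamma^{(i)}(t)|\le U^{i/m}d(\gamma(t))^{1-i/m},\qquad i=1,\dots,m-1,\quad t\ge0. \tag{12}
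$$

**Theorem 4.** Let $\lambda=\infty$ and $0<\delta\le1/2$. There is $A\ge1$, depending only on $m$, such that for every plan $\gamma$:

1) if $\gamma$ is executable, then $\gamma(\cdot/A)$ is cleared;

2) if $\gamma$ is cleared, then $\gamma(\cdot/A)$ is executable.

For $m=2$, condition (12) reads $d\ge\delta^2|\dot\gamma|^2/U$. Up to an absolute slowdown factor, this speed-dependent margin is necessary and sufficient.

### B. Proof of Theorem 3

*1) Upper bound.* Fix a rectifiable path $\Gamma$ in $\Omega$ from $p$ to $q$. Put $r=d(\gamma_1)/2$, and let $\gamma_1$ traverse $\Gamma$ with speed $\mu r$ and then stay at $q$. Set $\gamma_i=0$ for $i\ge2$.

Since $d$ is 1-Lipschitz, (9) holds. By Theorem 2, the law (8) is safe and satisfies (3) with

$$
T=\kappa\int_\Gamma\omega(d/2)\,|dx|\le2\kappa\int_\Gamma\omega(d)\,|dx| .
$$

Taking the infimum over $\Gamma$ proves the upper bound.

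*2) Lower bound.* We use only (4). Let $\bar x_1(T)$ lie in the target, with $T>0$. Put $r(t)=d(\bar x_1(t))$ and $a=\delta/5$.

Starting from $s_0=0$, let $s_{k+1}$ be the first $t\in(s_k,T]$ with $t-s_k=\tau(r(t))/6$, or $T$ if there is none. Since $r$ has a positive minimum on $[0,T]$, we reach $s_J=T$ after finitely many steps. Write $r_k=r(s_k)$.

For $t\in[s_k,s_{k+1}]$, let $\sigma(t)$ be the length traveled since $s_k$. We have $t-s_k\le\tau(r(t))/6$, so (4) gives $\sigma(t)\le2r(t)/\delta$. Also $r_k\le r(t)+\sigma(t)$. Hence

$$
a\,(r_k+\sigma(t))\le r(t).
$$

Because $\omega$ is nonincreasing,

$$
a\int_{s_k}^{s_{k+1}}\omega(r(t))\,|\dot{\bar x}_1|\,dt\le\int_{ar_k}^{a(r_k+\sigma(s_{k+1}))}\omega\le\int_{ar_k}^{r_{k+1}}\omega .
$$

Summing over $k$ and regrouping gives

$$
a\,\ell(p,\bar x_1(T))\le\int_{ar_0}^{r_J}\omega+\sum_{k=1}^{J-1}\int_{ar_k}^{r_k}\omega .
$$

The $k$-th term of the sum is at most $\tau(r_k)\ln(1/a)=6(s_k-s_{k-1})\ln(1/a)$. The sum is thus at most $6T\ln(1/a)$.

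Next, $r_J\le3d(q)/2$. The segment from $\bar x_1(T)$ to $q$ has length at most $d(q)/2$ and clearance at least $d(q)/2$. Since $\ln(4/3)>1/5$,

$$
a\,\ell(\bar x_1(T),q)\le\frac{\tau(d(q))}5\le\int_{3d(q)/2}^{2d(q)}\omega .
$$

Adding the estimates yields

$$
\frac\delta5\,\ell(p,q)\le\Theta(p,q)+6T\ln\frac5\delta, \tag{13}
$$

which proves (10).

*3) Input limit alone.* If $\lambda=\infty$, then $\Theta\le m(2d(q)/U)^{1/m}$. If also $|p-q|\ge d(q)$, the nominal trajectory must travel at least $d(q)/2$ from rest, so $d(q)/2\le UT^m/m!$. Using $m!\ge(m/e)^m$, we get

$$
\Theta\le4eT\le7T\ln(5/\delta).
$$

Substitution into (13) proves (11). ∎

### C. Proof of Theorem 4

*1) Property 1).* There is nothing to prove for $m=1$. For $m\ge2$, extend $\gamma$ by $p$ to negative times. Fix $t$, and put $r=d(\gamma(t))$ and $h=\tau(r)/6$. Let $P$ be the Taylor polynomial of $\dot\gamma$ at $t$ of degree $m-2$. By (4),

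$$
\int_{t-h}^t|P|\le\frac{2r}\delta+Uh^m\le\frac{3r}\delta .
$$

All norms on the scalar polynomials of degree at most $m-2$ on $[0,1]$ are equivalent. Apply this, after rescaling, to $v^TP$ for each unit vector $v$. This gives $C_m\ge1$, depending only on $m$, with

$$
h^i|\gamma^{(i)}(t)|\le 3C_mr/\delta,\qquad i=1,\dots,m-1 .
$$

The right side of (12) equals $r/\tau(r)^i$. Hence $\gamma(\cdot/A)$ is cleared whenever $A\ge18C_m$.

*2) Property 2).* Put $\tau_s=\tau(d(\gamma(s)))$ and

$$
\hat\tau(t)=\inf_{s\ge0}\{\tau_s+|t-s|\}.
$$

This function is 1-Lipschitz, bounded away from zero, and at most $\tau_t$.

Condition (12) says that $\delta|\gamma^{(i)}(s)|\le U\tau_s^{m-i}$, and this also holds almost everywhere for $i=m$. Taylor's formula about $s$ gives $\delta|\gamma^{(i)}(t)|\le U(\tau_s+|t-s|)^{m-i}$. Therefore

$$
\delta|\gamma^{(i)}(t)|\le U\hat\tau(t)^{m-i},\qquad i=1,\dots,m .
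$$

In Theorem 2, let $\gamma_i$ be the $(i-1)$-th derivative of $\gamma(\cdot/A)$, and let $r(t)=\frac U2\hat\tau(t/A)^m$. Then $r\le d(\gamma_1)/2$. With $\hat\tau$ evaluated at $t/A$,

$$
\mu\ge\frac1{\kappa\hat\tau},\qquad|\dot r|\le\frac{mr}{A\hat\tau},\qquad\delta|\gamma_{i+1}|\le\frac{2r}{(A\hat\tau)^i}.
$$

So (9) and $|\gamma_{m+1}|\le U/2$ hold when $A\ge2m\kappa$. The law (8) is then safe. When the errors vanish, $x_i=\gamma_i$ solves the closed loop, so $\gamma(\cdot/A)$ is executable.

Finally, $\kappa$ is at most its value at $\delta=1/2$. Thus $A$ can be chosen depending only on $m$. ∎

## VI. Example: Passing Between Two Obstacles

This section returns to the configuration of [1, Examples 1 and 2].

### A. The Scenario

Write $x=(s,y)\in\mathbb R^2$ and $D=1-\varepsilon$, with $0<\varepsilon\le1/4$. The obstacles are the closed $D$-neighborhoods of the rays $\{0\}\times[1,\infty)$ and $\{0\}\times(-\infty,-1]$. These are the two discs of [1], extended outward so that no detour exists.

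Let $p=(-1,0)$ and $q=(1,0)$. The target lies in $\{s>1/2\}$. For $|s|\le D$, the free space is $|y|<w(s)$, where

$$
w(s)=1-\sqrt{D^2-s^2},\qquad\varepsilon+s^2/2\le w(s)\le\varepsilon+2s^2 . \tag{14}
$$

### B. Passage Time for Every Relative Degree

**Proposition 1.** For $\varepsilon\le\delta/25$, with constants depending only on $m$ and $\delta$,

$$
T^*(p,q)\asymp\frac1{\lambda\sqrt\varepsilon}+\frac{J_m(\varepsilon)}{U^{1/m}},\qquad
J_m(\varepsilon)=\begin{cases}1,&m=1,\\ \ln(1/\varepsilon),&m=2,\\ \varepsilon^{1/m-1/2},&m\ge3.\end{cases} \tag{15}
$$

The lower bound also holds for the nominal arrival time of every controller in $\mathcal C(\lambda,U)$ that is safe against fields.

*Proof.* On the segment from $p$ to $q$, we have $d\ge\varepsilon+s^2/3$. Theorem 3 gives

$$
T^*\le2\kappa\int_{-1}^1\omega(\varepsilon+s^2/3)\,ds. \tag{16}
$$

For the lower bound, let $t(s)$ be the first time at which the nominal abscissa equals $s$, and put $b=\sqrt\delta/5$. Start with $s_0=0$. While $s_k\ge-b$, let $r_k$ be the clearance at time $t(s_k)$, and set $s_{k+1}=s_k-3r_k/\delta$.

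By (14), $r_k\le\varepsilon+2s_k^2\le3\delta/25$, so $s_{k+1}>-1$. By (5), the abscissa $s_{k+1}$ is reached no later than $(t(s_k)-\tau(r_k)/6)_+$. This time is positive because $s_{k+1}>-1$. Hence

$$
t(s_k)-t(s_{k+1})\ge\frac{r_k\,\omega(r_k)}6\ge\frac\delta{18}\int_{s_{k+1}}^{s_k}\omega(\varepsilon+2s^2)\,ds .
$$

The $r_k$ are bounded away from zero, so the recursion passes $-b$ after finitely many steps. Summing gives

$$
t(0)\ge\frac\delta{18}\int_0^b\omega(\varepsilon+2s^2)\,ds. \tag{17}
$$

Since $\omega(r)\asymp(\lambda r)^{-1}+U^{-1/m}r^{1/m-1}$, both (16) and (17) have the order stated in (15). ∎

In particular, a passage time that stays bounded as $\varepsilon\to0$ requires bandwidth of order at least $\varepsilon^{-1/2}$. For $m=4$, the order of the linearized vehicle model in [1], it also requires an input limit of order at least $\varepsilon^{-1}$.

### C. Sharp Constants for Lipschitz Virtual Control Laws

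We now take $m=1$ and allow $\delta=0$. Consider $L$-Lipschitz laws $\rho:\mathbb R^2\to\mathbb R^2$ that satisfy

$$
a(x)^T\rho(x)+\delta|\rho(x)|\le0,\qquad x\in\partial\Omega, \tag{18}
$$

where $a(x)$ is the unit normal pointing into the obstacle. This is the robust barrier constraint of [1] on the boundary, so every reshaping of that constraint satisfies it.

Such laws are safe. Indeed, let $d_j$ be the distance to obstacle $j$. Comparing $\rho(x)$ with its value at the nearest point of that obstacle gives $\dot d_j\ge-(1+\delta)Ld_j$.

Let $T_L(\varepsilon)$ be the infimum, over these laws, of the time at which the solution of $\dot x=\rho(x)$ from $p$ enters the target.

**Theorem 5.** For fixed $L>0$ and $0\le\delta<1$, as $\varepsilon\to0$,

$$
T_L(\varepsilon)\sim\frac{\sqrt2\,\pi\,\delta}{L\sqrt\varepsilon}\quad\text{if }\delta>0,\qquad\qquad T_L(\varepsilon)\sim\frac3{2L}\ln\frac1\varepsilon\quad\text{if }\delta=0 .
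$$

**Remark 5.** The law in [1, Example 2] is designed for $\delta=0$, so its passage time of order $\varepsilon^{-1/2}$ can be reduced to a logarithm with a bounded Lipschitz constant. Any fixed positive error bound restores the order $\varepsilon^{-1/2}$.

### D. Proof of Theorem 5

Put $\vartheta=\arcsin\delta$ and $\varphi=\arcsin(s/D)$. The normals at $(s,\pm w(s))$ are $a_\pm=(-\sin\varphi,\pm\cos\varphi)$.

*1) Lower bounds.* By (18), the vector $\rho(s,\pm w)$ is zero or makes an angle of at least $\pi/2+\vartheta$ with $a_\pm$. The unit vectors

$$
n_\pm=(\sin(\vartheta-\varphi),\ \pm\cos(\vartheta-\varphi))
$$

make the angle $\vartheta$ with $a_\pm$. Thus $n_\pm^T\rho(s,\pm w)\le0$. By Lipschitz continuity, $n_\pm^T\rho(s,y)\le L(w\mp y)$ for $|y|\le w$. Adding the two inequalities bounds the first component of $\rho$:

$$
\sin(\vartheta-\varphi)\,[\rho(s,y)]_1\le L\,w(s). \tag{19}
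$$

Let $\delta>0$. The sine in (19) is positive for $|s|\le\delta/2$, so

$$
L\,T_L\ge\int_{-\delta/2}^{\delta/2}\frac{\sin(\vartheta-\varphi)}{w(s)}\,ds\sim\frac\delta{\sqrt\varepsilon}\int_{\mathbb R}\frac{d\sigma}{1+\sigma^2/2}=\frac{\sqrt2\,\pi\delta}{\sqrt\varepsilon}.
$$

Here we substituted $s=\sqrt\varepsilon\,\sigma$ and used dominated convergence, justified by (14).

Let $\delta=0$. By (19), crossing $-1/2\le s\le0$ takes at least

$$
\frac1L\int_{-1/2}^0\frac{|s|}{Dw}\,ds=\frac1{LD}\int_\varepsilon^{w(1/2)}\frac{1-w}w\,dw\ge\frac{\ln(1/\varepsilon)-O(1)}L .
$$

Inequality (19) also gives $[\rho(-\sqrt\varepsilon,0)]_1\le3L\sqrt\varepsilon$. By Lipschitz continuity and (14),

$$
[\rho(s,y)]_1\le L(5\sqrt\varepsilon+s+2s^2),\qquad0\le s\le1/2,\quad|y|\le w(s).
$$

Crossing $0\le s\le1/2$ therefore takes at least $(\frac12\ln(1/\varepsilon)-O(1))/L$. The two times add up to the claimed bound.

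*2) Upper bound for $\delta>0$.* Fix $0<\eta<1/4$ with $\vartheta+4\eta<\pi/2$, and put $\vartheta'=\vartheta+2\eta$. Define

$$
f(x)=\min\{\varepsilon+s^2/2,\ \eta(\eta-|x|)_+\},\qquad\hat y=\max\{-f,\min\{f,y\}\},
$$

$$
\rho^0(x)=\Big(\frac f{\sin\vartheta'}-|\hat y|\sin\vartheta'+\eta\,d(x),\ \ -\hat y\cos\vartheta'\Big).
$$

The function $f$ is $\eta$-Lipschitz, while $\hat y$ and $d$ are 1-Lipschitz. Hence $\rho^0$ is $(1+2\eta/\delta)$-Lipschitz.

At boundary points with $|x|\ge\eta$, we have $\rho^0=0$. At the remaining boundary points $(s,\pm w)$, we have $\hat y=\pm f$ and $|\varphi|\le2\eta$. There,

$$
\rho^0=f\cot\vartheta'\,(\cos\vartheta',\mp\sin\vartheta'),\qquad a_\pm^T\rho^0=-\sin(\vartheta'+\varphi)\,|\rho^0|\le-\delta|\rho^0| .
$$

So (18) holds.

The solution from $p$ stays on the axis $y=0$. For $\varepsilon\le\eta^2/4$ and $|s|\le\eta/2$, its speed is at least $(\varepsilon+s^2/2)/\sin\vartheta'$. On the rest of the segment its speed is at least $\eta^3/12$. The travel time is thus at most

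$$
\sqrt2\,\pi\,\varepsilon^{-1/2}\sin\vartheta'+O_\eta(1).
$$

Take $\rho=L\rho^0/(1+2\eta/\delta)$, let $\varepsilon\to0$, and then let $\eta\to0$.

*3) Upper bound for $\delta=0$.* Fix $0<\eta<1/4$, put $r_\eta=\eta e^{-1/\eta}$, and assume $\sqrt\varepsilon\le r_\eta$. Define

$$
\chi(x)=\min\{1,\ \eta\,(\ln(\eta/|x|))_+\},\qquad v(s)=\max\{\sqrt\varepsilon,\ s,\ -s/2\},
$$

$$
\rho^0(x)=\chi(x)\big((1-\eta)v(s),\,-y\big)+\big(\eta\,d(x),\,0\big),
$$

with $\chi(0)=1$. The cutoff $\chi$ equals $1$ for $|x|\le r_\eta$. For $|x|\ge r_\eta$, we have $|\nabla\chi|\le\eta/|x|$ and $|(v,y)|\le2|x|$. Hence $\rho^0$ is $(1+3\eta)$-Lipschitz.

Again $\rho^0=0$ at boundary points with $|x|\ge\eta$. At the others, $w<\eta$ and $-s\,v(s)\le\varepsilon+s^2/2\le w$. Therefore

$$
D\,a_\pm^T\rho^0=\chi\cdot\big(-(1-\eta)s\,v(s)-(1-w)w\big)\le0,
$$

and (18) holds.

Along the axis, the travel time is at most

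$$
\frac1{1-\eta}\int_{-r_\eta}^{r_\eta}\frac{ds}{v(s)}+O_\eta(1)=\frac{3}{2(1-\eta)}\ln\frac1\varepsilon+O_\eta(1).
$$

Take $\rho=L\rho^0/(1+3\eta)$ and pass to the limits as before. ∎

## VII. Conclusion

For integrator cascades with time-varying multiplicative errors, limited bandwidth or input forces a speed limit that depends on the clearance. A nested tracking law attains the resulting travel time up to factors depending on $m$ and $\delta$ and an endpoint term. In the two-obstacle passage, the order of the slowdown seen under reshaping in [1] is unavoidable at bounded bandwidth for every $\delta>0$.

Three matters are not settled here. The law attaining the bound in a general free space is scheduled in time, and we have not shown that a time-invariant nested law suffices. The lower bound for general free spaces is not proved for time-invariant errors in the plane or without drift. Finally, as in [1], no bound is placed on the derivatives of the errors, and such a bound may permit faster motion.

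## Appendix: Time-Invariant Uncertainties in a General Free Space

**Proposition 2.** Let $n\ge3$, $m\ge2$ and $0\notin\overline\Omega$. Let $\bar f$ be continuous and strictly increasing, with $\bar f(0)=0$. Consider the plants with $\Delta_2=\dots=\Delta_m=0$ and

$$
\dot x_1=f_1(x_1)+(I+\delta_1(x_1))x_2,
$$

where $f_1$ and $\delta_1$ are Lipschitz, $|f_1(x)|\le\bar f(|x|)$ and $|\delta_1|\le\delta$. Suppose that a controller in $\mathcal C(\lambda,U)$ keeps $x_1$ in a fixed closed set $S\subset\Omega$ for all these plants. Then (4) holds. Consequently, the lower bounds of Theorem 3 apply to its nominal arrival time.

*Proof.* Suppose that (4) fails. The signal $\bar x_2$ is continuous and $\Lambda>2r/\delta$. By smoothing the direction of $\bar x_2$, cutting off near its zeros and the endpoints, and normalizing, we obtain a smooth $\nu$ supported in $(t_0,t)$ that satisfies (7).

The proof of Theorem 1 then gives a smooth admissible $\Delta_1$ whose trajectory first meets $\partial\Omega$ at some time $t_1$. Its component $x_1$ is $C^1$ on $[0,t_1]$.

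For $n\ge3$, smooth embeddings are dense in $C^1([0,t_1],\mathbb R^n)$ by Whitney's theorem [16, Ch. 2]. Choose such an embedding $\hat x_1$ close to $x_1$, translated so that $\hat x_1(0)=p$. Feed $\hat x_1$ to the controller as the first state, and let $\hat x_2,\dots,\hat x_m$ solve the remaining stages. By (2) and Gronwall's inequality, $\hat x_2$ is uniformly close to $x_2$. Thus

$$
\phi=\dot{\hat x}_1-(I+\Delta_1)\hat x_2
$$

is Lipschitz in time and as small as we wish.

The inverse of $\hat x_1$ is Lipschitz on its image. Hence $f_1(\hat x_1(s))=\phi(s)$ and $\delta_1(\hat x_1(s))=\Delta_1(s)$ define Lipschitz functions on that image. Extend them componentwise to $\mathbb R^n$, and project their values onto the convex sets $\{|\cdot|\le\sup|\phi|\}$ and $\{|\cdot|\le\delta\}$, respectively.

The curve stays a fixed distance from the origin. We may therefore cut $f_1$ off near the origin, and then $|f_1(x)|\le\bar f(|x|)$ once $\phi$ is small enough. This admissible plant has the closed-loop trajectory $\hat z$. For a close enough approximation, $\hat x_1(t_1)\notin S$, which is a contradiction. ∎
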